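\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\ft}{\widetilde}
\renewcommand{\Im}{\operatorname{Im}}

\title{On $k$-monotone density estimation as $k\to\infty$:\\
Gaussian limits, the distance between the knots,\\ and the transition to complete monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BFW} suggested approaching the maximum likelihood estimator (MLE) of a completely monotone density through the $k$-monotone MLE, with both $k$ and the sample size $n$ tending to infinity. We carry out this program under a moment condition and local positivity and regularity conditions on the mixing density. For any sequence $k=k_n\to\infty$, the error of the MLE near a point converges to the Gaussian sinc process, and the MLE attains the local asymptotic minimax bound with the exact constant. The largest and the typical distance between nearby knots are asymptotic to the same explicit quantity. The conditions hold for every completely monotone density with a positive and a negative moment if $k\log k=o(\log n)$. They hold for all $k_n\to\infty$ for a class of exponential mixtures with polynomially tailed mixing laws. In that class, the $k$-monotone and completely monotone MLEs are pointwise asymptotically equivalent if and only if $k/\log n\to\infty$.

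\medskip\noindent
\emph{Keywords:} asymptotic distribution, completely monotone, efficiency, gap problem, $k$-monotone.
\end{abstract}

\section{Introduction}

For an integer $k\ge1$, a density $g$ on $(0,\infty)$ is $k$-monotone if
\begin{equation}\label{mix}
g(x)=\int_0^\infty w\,(1-wx/k)_+^{k-1}\,d\Pi(w)
\end{equation}
for a probability measure $\Pi$. For $k\ge 2$ this amounts to asking that $g,-g',\dots,(-1)^{k-2}g^{(k-2)}$ be nonnegative, nonincreasing and convex \citep{Wil}. The classes $\mathcal D_k$ of such densities decrease to the class $\mathcal D_\infty$ of completely monotone densities, for which the kernel in \eqref{mix} is $we^{-wx}$. In each class the MLE $\hat g_n$ based on $n$ observations exists, is unique, and has a finitely supported mixing measure \citep{Jew,BW10,Ser}. For finite $k$ it is a spline, with a knot $\tau=k/w$ for each atom $w$.

The pointwise limit law of $\hat g_n$ is due to \citet{PR} for $k=1$ and to \citet{GJW} for $k=2$. For fixed $k\ge3$ and a true density $g_0$, \citet{BW07} derived
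\begin{equation}\label{BW}
n^{\frac{k}{2k+1}}\big(\hat g_n(x_0)-g_0(x_0)\big)\to_d
\big\{g_0(x_0)^k|g_0^{(k)}(x_0)|/k!\big\}^{\frac1{2k+1}}H_k^{(k)}(0)
\end{equation}
from a conjecture on Hermite spline interpolation. The process $H_k$ is defined implicitly from integrated Brownian motion. The conjecture was used for the \emph{gap problem}, which is to show that $2k-2$ successive knots near $x_0$ satisfy $\tau_{2k-3}-\tau_0=O_p(n^{-1/(2k+1)})$. \citet{BFW} argued that the conjecture breaks down when knots coalesce, and expected the actual knots to stay apart. Global rates were obtained by \citet{GW} for the MLE and by \citet{WG} for posterior distributions, again for a true order that is fixed.

One motivation for this theory was the case $k=\infty$. Following \citet{BW07}, \citet{BFW} proposed to reach it by letting $k$ and $n$ grow together, and pointed out that the distance between the knots would have to be understood along the way. This joint limit is our subject. It does not follow from results for each fixed $k$, or from results for $k=\infty$.

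Under the conditions of Section~\ref{s:results}, a single explicit frequency $\Omega_n$ governs the whole range $k_n\to\infty$. The error $\hat g_n(x_0)-g_0(x_0)$ is asymptotically normal with variance $\Omega_ng_0(x_0)/(\pi n)$, and no estimator does better in the local minimax sense. For example, if $g_0(x)=e^{-x}$, $k\to\infty$ and $k\log k=o(\log n)$, then
\[
n^{\frac k{2k+1}}\big(\hat g_n(x_0)-g_0(x_0)\big)\to_d N\big(0,g_0(x_0)/\pi\big),
\qquad
\frac{n^{\frac1{2k+1}}(\tau_{2k-3}-\tau_0)}{2k-3}\to_p2\pi .
\]
For the polynomially tailed mixing laws of Corollary~\ref{c:all} we follow $x_0\Omega_n$ from $(k/e)n^{1/(2k+1)}$, through a transition at $k\asymp\log n$, to $\pi^{-1}\log n$.

The proof uses no spline interpolation. The Fenchel conditions force the MLE to follow the data below a certain frequency, and positivity of the mixing measure prevents it from following them above that frequency. The main work is a local bound on the slack in the Fenchel conditions, with constants that do not depend on $k$.

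Several ingredients are borrowed. We bound the energy in an interval by a flux through its ends, as in Saint-Venant's principle \citep{Tou}. Our crude global bound is a standard likelihood argument \citep{WS}. Gaps are bounded with a test function of the type used by \citet{Ing}. Counting atoms of a mixture MLE as zeros of an analytic function is the method of \citet{PW}; here the function is only finitely differentiable and the exact constant is needed. Sinc estimators, and exact efficiency for analytic densities, were studied by \citet{Dav} and \citet{GL}.

Section~\ref{s:results} states the results. Section~\ref{s:kernel} constructs the kernels used throughout, and Section~\ref{s:energy} proves the local bound. Sections~\ref{s:normal}--\ref{s:cm} derive the results from it, and Section~\ref{s:open} lists what is left open.

\section{Connection to the sinc kernel and the main results}\label{s:results}

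Throughout, $k=k_n\to\infty$. The value $k=\infty$ is allowed, with $1/k=0$. The observations $X_1,\dots,X_n$ are i.i.d.\ with density $g_0\in\mathcal D_k$, which may depend on $n$, and $x_0>0$ is fixed. Put
\[
\kappa=\min(k,\lfloor\log n\rfloor),\qquad z=\log(x/x_0),\qquad y=\log\{\kappa/(wx_0)\}.
\]
If $k\le\log n$, then $y=\log(\tau/x_0)$ is the position of the knot $\tau=k/w$ on the logarithmic scale. For larger $k$, the knots that matter at $x_0$ are those of order $kx_0/\log n$, and $y$ is centered accordingly.

If $\nu$ is the law of $y$ under $\Pi$, the density $p(z)=xg(x)$ of $z$ is the convolution
\[
p=K*\nu,\qquad K(z)=\kappa e^z(1-\kappa e^z/k)_+^{k-1}.
\]
With the notation $\ft\phi(t)=\int e^{itz}\phi(z)\,dz$, the beta integral gives
\[
\ft K(t)=(k/\kappa)^{it}\prod_{j=1}^k(1+it/j)^{-1},\qquad
Q(t):=|\ft K(t)|^{-2}=\prod_{j=1}^k(1+t^2/j^2)\quad(t\in\R).
\]
For $k=\infty$ these formulas are read as limits. We write $(p_0,\nu_0)$ for the truth and $(\hat p,\hat\nu)$ for the MLE. Let $\mathbb P_n$ be the empirical measure of $Z_i=\log(X_i/x_0)$, and let $\xi=\mathbb P_n-p_0\,dz$.

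Let $h_n=n^{-1/(4k)}\log n$. In the following assumptions, $A\ge1$ does not depend on $n$.
\begin{description}
\item[(A1)] $g_0(x_0)\ge1/A$ and $\E(X_1^{1/A}+X_1^{-1/A})\le A$.
\item[(A2)] On $[-h_n,h_n]$ we have $|p_0'|\le Ap_0$, and $\nu_0$ has there a positive density $f$ such that $f(y)\le Ae^{A|y-y'|}f(y')$ and $\log f(0)=o(\log n)$.
\item[(A3)] $|\log f(y)-\log f(y')|\le A|y-y'|+o(1)$, uniformly on $[-h_n,h_n]$.
\end{description}
Define $T_*>0$, $\Omega_n$ and $V_n$ by
\begin{equation}\label{Tstar}
T_*\,Q(T_*)=nf(0)^2,\qquad \Omega_n=\frac{T_*}{x_0},\qquad V_n(g)=\frac{\Omega_n\,g(x_0)}{\pi n}.
\end{equation}

\subsection{The limit theorems}

Let $\mathbb S$ be the centered stationary Gaussian process with covariance $\sin(t-t')/(t-t')$, and let
\[
S_n(z)=\int\frac{\sin T_*(z-z')}{\pi(z-z')}\,d\xi(z').
\]

\begin{theorem}\label{t:normal}
Let $k_n\to\infty$ and assume (A1) and (A2). For all fixed $j\ge0$ and $B>0$,
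\[
V_n(g_0)^{-1/2}\,(\hat g_n-g_0)(x_0+t/\Omega_n)\to_d\mathbb S(t)\qquad\text{in }C^j[-B,B].
\]
Moreover $\hat g_n(x_0)-g_0(x_0)=S_n(0)/x_0+o_p(V_n(g_0)^{1/2})$.
\end{theorem}

In particular, $\hat g_n^{(j)}(x_0)$ is asymptotically normal with variance $V_n(g_0)\Omega_n^{2j}/(2j+1)$. Next, let $\mathcal U_n$ be the set of $g\in\mathcal D_k$ whose mixing measure satisfies $\nu_0/2\le\nu\le2\nu_0$.

\begin{theorem}\label{t:eff}
Let $k_n\to\infty$ and assume (A1) and (A2). Let $\mathcal L$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Every sequence of estimators $\bar g_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{g\in\mathcal U_n}\E_g\,\mathcal L\Big(\frac{\bar g_n(x_0)-g(x_0)}{V_n(g)^{1/2}}\Big)\ge\E\,\mathcal L(\mathbb S(0)).
\]
For the MLE, the supremum converges to the right-hand side.
\end{theorem}

Label the atoms of $\hat\nu$ as $\dots<y_{-1}<0\le y_0<y_1<\cdots$.

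\begin{theorem}\label{t:knots}
Let $k_n\to\infty$ and assume (A1)--(A3). For every fixed $B>0$, the atoms below exist with probability tending to one, and
\[
\max_{|i|\le B\kappa}T_*(y_{i+1}-y_i)\to_p2\pi,\qquad
\frac1\kappa\sum_{|i|\le B\kappa}\big|T_*(y_{i+1}-y_i)-2\pi\big|\to_p0 .
\]
\end{theorem}

Thus only a vanishing fraction of these knots can coalesce. The knots also estimate the variance. Under (A1)--(A3), Theorems~\ref{t:normal} and~\ref{t:knots} give
\[
\Big(\frac{nx_0(y_\kappa-y_0)}{2\kappa\,\hat g_n(x_0)}\Big)^{1/2}\big(\hat g_n(x_0)-g_0(x_0)\big)\to_dN(0,1),
\]
so confidence intervals require no estimate of $g_0^{(k)}$.

\subsection{A fixed completely monotone density}

\begin{corollary}\label{c:any}
Let $g_0\in\mathcal D_\infty$ be fixed, with $\E(X_1^a+X_1^{-a})<\infty$ for some $a>0$. If $k\to\infty$ and $k\log k=o(\log n)$, then (A1)--(A3) hold, and
\[
\Omega_n\sim\big\{n\,g_0^{(k)}(x_0)^2/g_0(x_0)\big\}^{1/(2k+1)}.
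\]
The first $2k-2$ knots to the right of $x_0$ satisfy $\tau_{2k-3}-\tau_0=(4\pi+o_p(1))\,k/\Omega_n$.
\end{corollary}

Since $k$ may grow arbitrarily slowly, this also covers the iterated limit in which $n\to\infty$ first. Hence, if \eqref{BW} holds for one such $g_0$ and all large $k$, then $(\pi e/k)^{1/2}H_k^{(k)}(0)\to_dN(0,1)$ as $k\to\infty$.

\begin{corollary}\label{c:all}
Let $g_0(x)=\int we^{-wx}d\Pi(w)$ be fixed. Assume that $\int(w^a+w^{-a})\,d\Pi<\infty$ for some $a>0$, and that under $\Pi$ the variable $\log w$ has a positive density whose logarithm is Lipschitz on $\R$. Then (A1)--(A3) hold for every sequence $k_n\to\infty$, and
\[
x_0\Omega_n\sim\begin{cases}
(k/e)\,n^{1/(2k+1)}&\text{if }k/\log n\to0,\\
k\,G^{-1}(c)&\text{if }(\log n)/k\to c\in(0,\infty),\\
\pi^{-1}\log n&\text{if }k/\log n\to\infty,
\end{cases}
\]
where $G(\theta)=\log(1+\theta^2)+2\theta\arctan(1/\theta)$. The MLEs over $\mathcal D_k$ and over $\mathcal D_\infty$ differ at $x_0$ by $o_p(\sqrt{\log n/n})$ if and only if $k/\log n\to\infty$.
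\end{corollary}

Examples of such $\Pi$ are the half-Cauchy, log-logistic and $F$ distributions.

\section{Splitting the kernel at a given frequency}\label{s:kernel}

All estimates are for large $n$. Constants $C,c$ and those implied by $\lesssim$ and $\asymp$ may depend on $A$, $x_0$ and a decay parameter $\sigma$, but not on $n$ or $k$. We write $\check\phi(z)=\phi(-z)$, and $\varphi,\Phi$ for the standard normal density and distribution function.

Suppose that $n^{3/4}\le Q(T)\le n^2$. If $T\ge k$, then $\max\{2^k,(T/k)^{2k}\}\le Q(T)\le(\sqrt2eT/k)^{2k}$. If $T<k$, then $2^{\lfloor T\rfloor}\le Q(T)\le e^{\pi T}$. Also $t(\log Q)'(t)\asymp\min(k,t)$ for $t\ge1$. For $T,T'$ in this range it follows that
\begin{equation}\label{Qfacts}
T\asymp\kappa\,Q(T)^{1/(2k)}=n^{o(1)},\qquad
\Big|\log\frac{Q(T)}{Q(T')}\Big|\asymp\kappa\Big|\log\frac T{T'}\Big|.
\end{equation}
We call $(T,\ell)$ \emph{admissible} if $T$ is in this range and $\ell T\asymp\kappa$. Then $\ell\asymp Q(T)^{-1/(2k)}\le n^{-1/(4k)}$. If $k>\kappa$, then $\ell\asymp1$ and $T\asymp\kappa$.

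For $t=x+iy$ in the strip $|y|\le\sigma/\ell$, put $\Delta=\ell(|x|-T)$. If $\ft\phi$ is analytic on the strip and tends to zero at infinity there, shifting the line of Fourier inversion gives
\begin{equation}\label{norm}
|\phi(z)|\le\|\phi\|_{\sigma,\ell}\,e^{-\sigma|z|/\ell},\qquad
\|\phi\|_{\sigma,\ell}:=\sup_{|y|\le\sigma/\ell}\int|\ft\phi(x+iy)|\,dx .
\end{equation}

\begin{lemma}\label{l:kernel}
There is $c_0\in(0,1/2)$ such that the following holds for admissible $(T,\ell)$, with $Q=Q(T)$, and every fixed $\sigma$.

(a) If $\ft\phi$ is entire and $|\ft\phi|\lesssim e^{-\Delta_+^2/4}$ on the strip, then $\phi=K*a_\phi$ with $\|a_\phi\|_{\sigma,\ell}\lesssim Q^{1/2}/\ell$.

(b) There is a real even function $\psi$, not depending on $\sigma$, such that $\ft\psi$ is entire and
\begin{equation}\label{psi}
|\ft\psi(t)-1\{|x|\le T\}|\lesssim e^{-\Delta^2/3}
\end{equation}
on the strip. With $b=K-K*\psi$, uniformly in $0\le j\le c_0\kappa$,
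\[
\|b^{(j)}\|_{\sigma,\ell}\lesssim\frac{T^j}{Q^{1/2}\ell},\qquad
\|\psi^{(j)}\|_{\sigma,\ell}\lesssim\frac{T^{j+1}}{j+1},\qquad
\|z\psi^{(j)}(z)\|_{\sigma,\ell}\lesssim T^j .
\]
\end{lemma}

We call $\psi$, $a=a_\psi$ and $b$ the kernels of $(T,\ell)$.

\begin{proof}
We have $(\log\ft K)'(t)=i\{\log(k/\kappa)-\sum_{j\le k}(j+it)^{-1}\}$. Let $|x|\ge T/2$. The first $\kappa$ terms of the sum contribute at most $2\kappa/T\lesssim\ell$. If $k>\kappa$, the remaining terms together with $\log(k/\kappa)$ contribute $O(1+|t|/\kappa)$. Hence $|(\log\ft K)'(t)|\lesssim\ell|x|/T$, and integration from $\pm T$ gives
\begin{equation}\label{K1}
\big|\log|Q^{1/2}\ft K(t)|\big|\lesssim1+|\Delta|+\Delta^2/\kappa\qquad(|x|\ge T/2).
\end{equation}
Next, $-x\,\partial_x\log|\ft K(x+iy)|=\sum_{j\le k}x^2/\{(j-y)^2+x^2\}$. This is nonnegative, and is at least $2c_0\kappa$ for $|x|\ge T/2$, with an absolute constant $c_0$. Therefore
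\begin{equation}\label{K2}
|\ft K(t)|^{-1}\lesssim Q^{1/2}e^{-c|\Delta|}\quad(|x|\le T),\qquad
|\ft K(t)|\lesssim Q^{-1/2}(T/|x|)^{2c_0\kappa}\quad(|x|\ge T).
\end{equation}
Since $1/\ft K$ is entire, (a) follows from \eqref{K1} and \eqref{K2} with $\ft a_\phi=\ft\phi/\ft K$.

For (b), define $\ft\psi=1-\eta(1-\chi)$, where
\[
\chi(t)=\Phi(\ell(t+T))-\Phi(\ell(t-T)),\qquad
\eta(t)=\prod_{j=1}^\kappa\big(1-e^{-\ell^2(t^2+j^2)}\big).
\]
On the strip, $|\chi-1\{|x|\le T\}|\lesssim e^{-\Delta^2/2}$ and $|\eta|\le C^\kappa$. For $|x|\ge T/2$ we have $|\eta-1|\le e^{-\ell^2x^2/2}$, and for $|x|\le T/2$ we have $|\Delta|\gtrsim\kappa$. This proves \eqref{psi}.

The factor $\eta$ cancels all poles of $\ft K$ in the strip, so $\ft b=\eta(1-\chi)\ft K$ is analytic there. To bound it, let $\alpha_\pm=\ell(j\pm it)$. Then $\operatorname{Re}\alpha_+\alpha_-\ge-\sigma^2$ and $|\alpha_-|\le|\alpha_+|+2\sigma$, whence
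\[
\frac{|1-e^{-\alpha_+\alpha_-}|}{|1+it/j|}\lesssim\ell j\min(|\alpha_+|^{-1},|\alpha_-|)\lesssim\ell j .
\]
If $k>\kappa$, then $y$ is bounded and so is $(k/\kappa)^{it}\prod_{\kappa<j\le k}(1+it/j)^{-1}$. In all cases $\ell^\kappa\le C^\kappa Q^{-1/2}$, so $|\eta\ft K|\le C^\kappa\kappa!\,Q^{-1/2}$. We use this for $|x|\le T/2$, where $\Delta^2\gtrsim\kappa^2$, and use \eqref{K1} for $T/2\le|x|\le T$. The result is $|\ft b|\lesssim Q^{-1/2}e^{-\Delta^2/4}$ for $|x|\le T$. For $|x|\ge T$, $\ft b$ obeys the second bound in \eqref{K2}.

For $j\le\kappa$ we have $|t|^j\le(|x|+\sigma/\ell)^j\lesssim\max(T,|x|)^j$. Integration in $x$ now bounds $b^{(j)}$ and $\psi^{(j)}$. Finally, \eqref{psi} on a wider strip and Cauchy's estimate give $|\ft\psi'|\lesssim\ell e^{-\Delta^2/4}$. Thus $\int|(t^j\ft\psi)'|\,dx\lesssim T^j$, which is the last bound.
\end{proof}

\section{Boundedness of the local energy}\label{s:energy}

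In this section we assume (A1) and (A2). Put
\[
u=\hat p-p_0,\qquad r=dz-\mathbb P_n/\hat p,\qquad
D(y)=\check K*r(y)=1-\int\frac{K(z-y)}{\hat p(z)}\,d\mathbb P_n(z).
\]
Differentiating the likelihood in the direction of a point mass gives $D\ge0$, and $\int D\,d\hat\nu=0$ by definition. These are the Fenchel conditions:
\begin{equation}\label{fenchel}
D\ge0\text{ on }\R,\qquad D=0\text{ at the atoms of }\hat\nu .
\end{equation}
Since $1/e\le\max K\le1$, we have $p_0,\hat p\le1$, and each atom of $\mathbb P_n/\hat p$ has mass at most $e$.

\subsection{A crude global bound}

\begin{lemma}\label{l:global}
For every $\epsilon>0$, with probability tending to one,
\[
\int D\,d\nu_0+\int(\sqrt{\hat p}-\sqrt{p_0})^2\le n^{-1+\epsilon},\qquad
\|u\|_\infty+\|u'\|_\infty+\sup_z|\xi(-\infty,z]|\le n^{-1/2+\epsilon}.
\]
\end{lemma}

\begin{proof}
Fix $m$. As $k\to\infty$, the derivatives of $K$ up to order $m$ stay bounded by a constant $C_m$, and so do those of every $K*\nu$. By (A1), with probability tending to one all $Z_i$ lie in $I=[-C\log n,C\log n]$. On $I$ the mixtures have an $n^{-3}$-net $p_1,\dots,p_{\mathcal N}$ in the supremum norm, with $\log\mathcal N\le C_mn^{3/m}\log n$ \citep[Theorem 2.7.1]{vdVW}. Put $\bar p_l=(p_l+n^{-3})1_I$. By Markov's inequality, with probability at least $1-1/n$,
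\[
\prod_i(\bar p_l/p_0)^{1/2}(Z_i)\le n\mathcal N\Big(\int\sqrt{\bar p_lp_0}\Big)^n\qquad\text{for all }l.
\]
Choose $l$ with $\hat p\le\bar p_l\le\hat p+2n^{-3}$ on $I$. Taking logarithms gives
\[
\int\log(\hat p/p_0)\,d\mathbb P_n+\int(\sqrt{\hat p}-\sqrt{p_0})^2\le2\{\log(n\mathcal N)+1\}/n .
\]
The first term is at least $\int(1-p_0/\hat p)\,d\mathbb P_n=\int D\,d\nu_0$. As $m$ is arbitrary, the first claim follows, and $\|u\|_2^2\le4n^{-1+\epsilon}$. The bounds on $u$ and $u'$ follow from the interpolation inequality
\[
\|u^{(i)}\|_\infty\le C_m(\delta^{-i-1/2}\|u\|_2+\delta^{m-i}\|u^{(m)}\|_\infty)
\]
with $\delta=n^{-1/m}$. The bound on $\xi$ is the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{proof}

\subsection{Removing the noise}

Fix a large number $M$. Constants in this section do not depend on it. Put
\[
\ell_0=\kappa/T_*,\qquad\lambda_0=M/(n\ell_0),\qquad z_m=m\ell_0,\qquad I_m=[z_m-\ell_0/2,\,z_m+\ell_0/2).
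\]
Let $W$ be the union of the cells $I_m$ with $|z_m|\le h_n/(400A)$. On $W$, both $f$ and $p_0$ lie between $n^{-1/200}$ and $n^{1/200}$. Since $h_n\le4k$, we also have $(f/f(0))^{1/k}\asymp p_0^{1/k}\asymp1$ there. For $y\in W$ and a \emph{level} $\Lambda$, define $T(y,\Lambda)$ and $\ell(\Lambda)$ by
\begin{equation}\label{level}
Q(T(y,\Lambda))=\frac{f(y)^2}{p_0(y)\Lambda},\qquad\ell(\Lambda)=\ell_0(\Lambda/\lambda_0)^{1/(2k)}.
\end{equation}
By \eqref{Tstar} and \eqref{Qfacts}, $(T_*,\ell_0)$ is admissible, and so is $(T(y,\Lambda),\ell(\Lambda))$ whenever $\Lambda=n^{-1+o(1)}$.

Every admissible pair has $|W|\gtrsim\ell\log n$. For $\sigma$ large, therefore, $e^{-\sigma|z|/\ell}\le n^{-100}$ when $|z|\ge|W|/8$. The functions and measures to which we apply our kernels are bounded by $n^2$, in supremum norm or in mass per unit interval. Contributions from such distances are thus negligible, and we call them \emph{far terms}.

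To the cell $I_m$ we attach the level $\lambda_m=\lambda_0(1+|m|)^2=n^{-1+o(1)}$, and we set $\lambda(z)=\lambda_m$ on $I_m$. Let $T_m=T(z_m,\lambda_m)$ and $\ell_m=\ell(\lambda_m)=\ell_0(1+|m|)^{1/k}$, and let $\psi_m,a_m,b_m$ be the kernels of $(T_m,\ell_m)$. By \eqref{Qfacts}, $T_0\sim T_*$ and $T_m\lesssim T_*$.

These quantities vary slowly with $m$. Put $d=d(m,m')=|z_m-z_{m'}|/\max(\ell_m,\ell_{m'})$. If $1+|m'|\ge2(1+|m|)$, then $d\ge(1+|m'|)^{1/2}/2$. So $(1+|m'|)/(1+|m|)\lesssim(1+d)^2$ in all cases. With (A2) and \eqref{Qfacts} this shows that
\begin{equation}\label{slow}
\begin{gathered}
f,\ p_0,\ \lambda,\ \ell_m,\ Q(T_m),\ T_m^\kappa\ \text{ change by a factor at most }Ce^{Cd}\text{ from }I_m\text{ to }I_{m'},\\
\textstyle\sum_{m'}e^{-d(m,m')}\lesssim\ell_m/\ell_0 .
\end{gathered}
\end{equation}

Let $\xi_m=1_{I_m}\xi$, $\zeta_m=\xi_m/p_0$ and $\zeta=\sum_m\zeta_m$, where sums run over the cells of $W$. Define
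\[
N_0=\sum\psi_m*\xi_m,\quad N_1=\sum a_m*\xi_m,\quad N_2=\sum\check b_m*\zeta_m,\quad N_3=\sum\psi_m*\zeta_m .
\]
Then $K*N_1=N_0$ and $\check K*(\zeta-N_3)=N_2$. Let $r_1=r-1_Wu/p_0+\zeta$ be the error in linearizing $r$, and put
\[
\mu=\hat\nu-\nu_0-N_1\,dy,\qquad s=1_Wu/p_0-N_3+\psi_0*r_1,\qquad v=K*\mu,\qquad F=\check K*s .
\]
These definitions give the exact identities
\begin{equation}\label{ident}
u=N_0+v,\qquad r=s-\zeta+N_3+r_1-\psi_0*r_1,\qquad D=F-N_2+\check b_0*r_1 .
\end{equation}
On $W$ let $\rho=s-v/p_0$. Then $\rho=\rho_1+\psi_0*r_1$ with $\rho_1=N_0/p_0-N_3$. The \emph{energy} is the positive measure
\[
d\En=(Df+v^2/p_0)\,1_{W/2}\,dy .
\]

\begin{lemma}\label{l:noise}
We have $\E\,p_0\rho_1^2\lesssim1/n$ on $W$. There is an event $\G$ with $\limsup P(\G^c)\lesssim1/M$ on which the following hold.

(a) On $W/2$, $|N_1|\le f/2$ and $|F-D|\le\lambda/f$. For all $m$, $\int_{I_m\cap W/2}p_0\rho^2\le\lambda_m\ell_0$.

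(b) $\En(\R)\le n^{-1+\epsilon_n}$ for a deterministic sequence $\epsilon_n\to0$.

(c) $|r_1(I)|\le n^{-0.95}$ for every interval $I\subset W$.

(d) $|\mu|(\R)$, $\|v\|_\infty$, $\|s\|_\infty$ and $\|F\|_\infty$ are at most $n^2$.
\end{lemma}

\begin{proof}
On $W$, Lemma~\ref{l:global} gives $\hat p\sim p_0$, and $r_1=(1/\hat p-1/p_0)(u\,dz-\xi)$. The first factor and its derivative are $O((|u|+|u'|)p_0^{-3})$, so integration by parts gives (c). Also $|r_1|(I)\le|I|+Cn$ for every interval $I$, and (d) follows from Lemma~\ref{l:kernel}. Another integration by parts gives, far terms included,
\begin{equation}\label{rem}
|\psi_0*r_1|\le n^{-0.9},\qquad|(\check b_0*r_1)^{(j)}|\le T_0^j\,n^{-1.4}\qquad\text{on }W/2,\quad j\le c_0\kappa-1 .
\end{equation}

For a kernel $\phi$ and a bounded function $\vartheta$, we claim that
\begin{equation}\label{maximal}
\E\sup_y e^{2\sigma|y-z_m|/\ell_m}\,|\phi*(\vartheta\xi_m)(y)|^2\lesssim\|\phi\|_{\sigma,\ell_m}^2\,\frac1n\int_{I_m}\vartheta^2p_0 .
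\end{equation}
Indeed, centered at $z_m$, the convolution has Fourier transform $\ft\phi(t)\int e^{it(z-z_m)}\vartheta\,d\xi_m$. On the strip, the second factor has second moment $O(n^{-1}\int_{I_m}\vartheta^2p_0)$. Invert on the lines $\Im t=\pm\sigma/\ell_m$ and apply Minkowski's inequality.

Since $\sum(1+|m|)^{-2}<\infty$, \eqref{maximal} and \eqref{level} yield a random variable $\Xi$ with $\E\,\Xi^2\lesssim1$ such that, for all $m$ and $y$,
\[
\frac{|a_m*\xi_m(y)|}{f(z_m)}+\frac{f(z_m)}{\lambda_m}|\check b_m*\zeta_m(y)|
\le\frac{\Xi}{\sqrt M}\,\frac{\ell_0}{\ell_m}\,e^{-\sigma|y-z_m|/\ell_m}.
\]
Summing with \eqref{slow} gives $|N_1|/f+f|N_2|/\lambda\lesssim\Xi/\sqrt M$ on $W$. Together with \eqref{rem}, this gives the first two bounds in (a) outside an event of probability $O(1/M)+o(1)$.

Next,
\[
\rho_1(y)=\sum_{m'}\int\psi_{m'}(y-z)\Big\{\frac1{p_0(y)}-\frac1{p_0(z)}\Big\}\,d\xi_{m'}(z).
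\]
The bound on $z\psi(z)$, (A2) and \eqref{slow} give $\E\,p_0\rho_1^2\lesssim\ell_m/n\lesssim1/n$ on $I_m$. As $1/n\lesssim\lambda_0/M$, Markov's inequality summed over $m$ completes (a). In the same way $\E N_0^2\lesssim T_*^2p_0/n$ on $W$. Now (b) follows from $v=u-N_0$ and Lemma~\ref{l:global}.
\end{proof}

\subsection{The energy estimate}

The next proposition is the central step. Its proof is deterministic.

\begin{proposition}\label{p:energy}
There is a constant $\sigma_0$ such that on $\G$, with $\omega(z)=\ell_0^{-1}e^{-\sigma_0|z|/\ell_0}$,
\[
\int\omega\,(v^2+s^2)\lesssim\lambda_0,\qquad\int\omega\,d|\mu|\lesssim f(0),\qquad\int\omega\,|F|\lesssim\lambda_0/f(0).
\]
\end{proposition}

\begin{proof}
Let $R$ be a large constant, chosen at the end. Implied constants do not depend on $R$. Put $\Lambda_j=2^jR^8\lambda_0$, and consider the statements
\[
(\mathrm S_j)\qquad\En[y-\ell(\Lambda_j),\,y+\ell(\Lambda_j)]\le\Lambda_j\ell(\Lambda_j)\quad\text{whenever }|y|\le Rj\,\ell(\Lambda_j).
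\]
Since $\Lambda_j\ell(\Lambda_j)\ge2^j/n$, Lemma~\ref{l:noise}(b) gives $(\mathrm S_j)$ for all $j\ge j_1$, for some $1\le j_1=o(\log n)$. We proceed by downward induction. Let $0\le j<j_1$ and assume $(\mathrm S_i)$ for all $i>j$. Write $\Lambda=\Lambda_j=n^{-1+o(1)}$ and $\ell=\ell(\Lambda)$. Fix $|y_*|\le Rj\ell$ and let $I=[y_*-R\ell,y_*+R\ell]$. Then $I\subset W/4$, because $j=o(\log n)$.

\emph{Step 1: local bounds.} For $y\in I$ and all $z$ (with $z\in W$ in the second inequality),
\begin{equation}\label{growth}
\En[z-\ell,z+\ell]\lesssim\Lambda\ell\,e^{|z-y|/\ell},\qquad\lambda(z)\lesssim R^{-2}\Lambda\,e^{|z-y|/\ell}.
\end{equation}
The first inequality is $(\mathrm S_i)$ with $i=j+1+\lceil|z-y|/(R\ell)\rceil$, since $\Lambda_i\ell(\Lambda_i)\le4^{i-j}\Lambda\ell$. The second follows from $\lambda(z)\lesssim\lambda_0R^2(j+1)^2(2^jR^8)^{1/k}e^{|z-y|/\ell}$. Hence, on $I$,
\[
\varepsilon(y):=R^{-2}+\frac1{\Lambda\ell}\int e^{-2|z-y|/\ell}\,d\En(z)\lesssim1 .
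\]
Let $\omega_y(z)=\ell^{-1}e^{-\sigma|z-y|/\ell}$. We claim that for $\sigma$ large and $y\in I$,
\begin{equation}\label{local}
\begin{aligned}
\int\omega_yv^2&\lesssim p_0(y)\Lambda,&\int\omega_ys^2&\lesssim\varepsilon(y)\Lambda/p_0(y),\\
\int\omega_y|F|&\lesssim\varepsilon(y)\Lambda/f(y),\qquad&\int\omega_y\,d|\mu|&\lesssim f(y).
\end{aligned}
\end{equation}
The first three bounds, and also $\int\omega_y\,(d\nu_0+|N_1|\,dz)\lesssim f(y)$, follow from Lemma~\ref{l:noise}(a), (A2) and \eqref{growth}; the parts outside $W/2$ are far terms.

For the fourth, use the pair $(T(y,\Lambda),\ell)$, for which $Q=f(y)^2/(p_0(y)\Lambda)$. Lemma~\ref{l:kernel}(a) applies to $\gamma(z)=\ell^{-1}\varphi(z/\ell)$. Since $\hat\nu$ is positive, for all $z$,
\[
\ell^{-1}\hat\nu[z-\ell,z+\ell]\lesssim\gamma*\hat\nu(z)=a_\gamma*v(z)+\gamma*(\nu_0+N_1)(z)\lesssim f(y)\,e^{\sigma|z-y|/\ell}.
\]
This gives the fourth bound after $\sigma$ is increased by one.

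\emph{Step 2: the flux.} Define
\[
J(x)=\int_{(x,\infty)}F\,d\mu-\int_x^\infty sv\,dz .
\]
On $W/2$ we have $sv\ge v^2/(2p_0)-p_0\rho^2/2$. By \eqref{fenchel} and Lemma~\ref{l:noise}(a),
\[
-F\,d\mu=D(f+N_1)\,dy-(F-D)\,d\mu\ge\tfrac12Df\,dy-(\lambda/f)\,d|\mu| .
\]
With \eqref{growth} and \eqref{local}, it follows that for $x_1<x_2$ in $I$,
\begin{equation}\label{mono}
\En[x_1,x_2]\le2\{J(x_2)-J(x_1)\}+C\Lambda\ell/R .
\end{equation}

Although $J$ is defined by integrals over a half-line, it is a local quantity. Let $\Theta$ be multiplication by $1_{(x,\infty)}$. Identify a kernel $\phi$ with convolution by $\phi$, and put $[\phi]=\phi\Theta-\Theta\phi$. Then $J(x)=\langle s,[K]\mu\rangle$, where the brackets denote integration. The kernels of \emph{any} admissible pair satisfy $K=b+K\psi$ and $\psi=Ka=aK$. Hence $[K]=[b]+K[\psi]+[\psi]K-K[a]K$, that is,
\begin{equation}\label{comm}
J(x)=\langle s,[b]\mu\rangle+\langle F,[\psi]\mu\rangle+\langle s,[\psi]v\rangle-\langle F,[a]v\rangle .
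\end{equation}
All integrals converge absolutely, as $s,F$ are bounded and $\mu,v$ have finite mass.

Given $y\in I$, we use \eqref{comm} with the pair $(T(y,\Lambda),\ell)$. The integral kernel of $[\phi]$ at $(z,z')$ has modulus $|\phi(z-z')|$ if $x$ separates $z$ and $z'$, and vanishes otherwise. If some $x\in[y-\ell,y+\ell]$ separates them, then $|z-y|+|z'-y|\le|z-z'|+2\ell$. The set of such $x$ has length at most $|z-z'|$. By Lemma~\ref{l:kernel}, the integral of this modulus over $|x-y|\le\ell$ is therefore at most $C\ell^2\omega_y(z)\omega_y(z')$ times $Q^{-1/2}$, $1$, $Q^{1/2}$ for $\phi=b,\psi,a$ respectively. By \eqref{local} and the Cauchy--Schwarz inequality,
\begin{align}
\frac1\ell\int_{y-\ell}^{y+\ell}|J|
&\lesssim\ell\Big(Q^{-1/2}\!\int\omega_y|s|+\int\omega_y|F|\Big)\Big(\int\omega_y\,d|\mu|+Q^{1/2}\!\int\omega_y|v|\Big)\notag\\
&\lesssim\Lambda\ell\,\varepsilon(y)^{1/2}.\label{flux}
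\end{align}

\emph{Step 3: closing the induction.} By \eqref{flux}, within $2\ell$ of each end of $I$ there is a point of $I$ where $|J|\lesssim\Lambda\ell$. So \eqref{mono} and \eqref{growth} give $\En(I)\lesssim\Lambda\ell$. Using \eqref{growth} again outside $I$, we get $\int_I\varepsilon(y)\,dy\lesssim\ell$.

On each side of $y_*$ there is thus a point $y$ with $2\ell\le|y-y_*|\le(R-1)\ell$ and $\varepsilon(y)\lesssim1/R$. A second application of \eqref{flux} and \eqref{mono} gives
\[
\En[y_*-\ell,y_*+\ell]\le CR^{-1/2}\Lambda\ell .
\]
For $R$ large this is $(\mathrm S_j)$, and the induction is complete. The proposition is \eqref{local} with $j=0$ and $y=0$, since $\ell_0\le\ell(\Lambda_0)\sim\ell_0$.
\end{proof}

\section{Normality and efficiency}\label{s:normal}

\begin{proof}[Proof of Theorem~\ref{t:normal}]
We first show that $v$ is negligible in $u=N_0+v$. Fix $j$; constants may now depend on it. We have $v=b_0*\mu+\psi_0*v$, and $v=p_0s-p_0\rho$ on $W$. So, for $|z|\le\ell_0$ and up to far terms,
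\begin{align*}
v^{(j)}(z)={}&b_0^{(j)}*\mu(z)+p_0(z)\,\psi_0^{(j)}*s(z)
+\int\psi_0^{(j)}(z-z')\{p_0(z')-p_0(z)\}s(z')\,dz'\\
&-\psi_0^{(j)}*(1_{W/2}\,p_0\rho)(z).
\end{align*}
On $\G$, each of the first three terms is $O(T_*^j\lambda_0^{1/2})$ by Proposition~\ref{p:energy} and Lemma~\ref{l:kernel}, since $Q(T_0)\asymp f(0)^2/\lambda_0$. For the second term we use $\phi*s=\pm\check a_\phi*F$ with $\phi=T_0^{-j}\psi_0^{(j)}$. For the third we use that $p_0$ is Lipschitz and the bound on $z\psi^{(j)}(z)$. For the last term we use $\|\psi_0^{(j)}\|_1\lesssim T_*^j\log\kappa$, the moment bound on $\rho_1$, and \eqref{rem}. Since $\lambda_0=MT_*/(n\kappa)$,
\[
\sup_{|z|\le\ell_0}\E\big[|v^{(j)}(z)|1_\G\big]\lesssim T_*^j\sqrt{T_*/n}\;\sqrt{M/\kappa}\,\log\kappa=o\big(T_*^j\sqrt{T_*/n}\big).
\]

Next we compare $N_0$ with $S_n$. By \eqref{psi}, $T_*^{-j-1}\psi_0^{(j)}(t/T_*)$ converges uniformly to the $j$th derivative of $\sin t/(\pi t)$. For every $m$, $T_*^{-j-1}|\psi_m^{(j)}(t/T_*)|\lesssim(1+|t|)^{-1}$. The rescaled cell $T_*I_0$ increases to $\R$, and $p_0\le1$. By dominated convergence,
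\[
\sup_{|z|\le B/T_*}\E\big(N_0^{(j)}(z)-S_n^{(j)}(z)\big)^2=o(T_*^{2j+1}/n).
\]
The same bound on the $\psi_m$ gives $\sup_z\E N_0(z)^2\lesssim T_*/n$.

On $[-B,B]$ we have $\sup|h|\le(2B)^{-1}\int|h|+\int|h'|$ for any smooth $h$. Since $j$ and $M$ are arbitrary, we conclude that
\[
\sqrt{n/T_*}\,(u-S_n)(t/T_*)\to_p0\qquad\text{in }C^j[-B,B].
\]

The process $\{\pi n/(T_*p_0(0))\}^{1/2}S_n(t/T_*)$ is a sum of i.i.d.\ centered terms of size $O(\sqrt{T_*/n})=o(1)$. Its covariance converges to that of $\mathbb S$. Indeed, $p_0$ is bounded and uniformly Lipschitz, $\sin t/(\pi t)$ is its own convolution square, and the mean of the sinc kernel under $p_0$ is $O(\log T_*)$. Each derivative of the process has bounded variance, which gives tightness. By Lindeberg's theorem it converges to $\mathbb S$ in $C^j[-B,B]$.

Finally, $(\hat g_n-g_0)(x_0+t/\Omega_n)=u(\log(1+t/T_*))/\{x_0(1+t/T_*)\}$, and $T_*\log(1+t/T_*)\to t$ with all derivatives on $[-B,B]$.
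\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eff}]
Both $g$ and $-g'$ are mixtures of nonnegative kernels. Hence any sequence $g_n\in\mathcal U_n$ satisfies (A1) and (A2) with a larger $A$, and by \eqref{Qfacts} its frequency is asymptotic to $T_*$. Theorem~\ref{t:normal}, applied along all such sequences, gives the claim for the MLE.

For the lower bound, let $\psi,a$ be the kernels of $(T_*,\ell_0)$. Put $\delta_n=\{\pi p_0(0)/(nT_*)\}^{1/2}$ and $\bar a=\int_Wa$. Then $\bar a=\ft\psi(0)+o(1)=O(1)$. For $\theta\in\R$ consider
\[
\nu_\theta=\nu_0+\theta\delta_n(a1_W\,dy-\bar a\,\nu_0).
\]
By Lemma~\ref{l:kernel}(a) and \eqref{Tstar}, $\delta_n|a|\lesssim f/\kappa$ on $W$. So for fixed $\theta$ and large $n$, $\nu_\theta$ defines an element of $\mathcal U_n$, and $p_\theta=K*\nu_\theta=p_0(1+\theta\beta_n)$ with $\|\beta_n\|_\infty\to0$ and $\int\beta_np_0=0$.

The function $K*(a1_W)$ differs from $\psi1_W$ by at most $n^{-10}$, both uniformly and in $L^1$. Also $\delta_nK*(a1_W)/p_0$ is bounded. Therefore
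\[
n\int\beta_n^2p_0=n\delta_n^2\int_W\frac{\psi^2}{p_0}+o(1)\to1,\qquad
p_\theta(0)-p_0(0)=(\theta+o(1))\sqrt{\frac{T_*p_0(0)}{\pi n}} .
\]
It follows that $\sum_i\log(1+\theta\beta_n(Z_i))=\theta\sum_i\beta_n(Z_i)-\theta^2/2+o_p(1)$ under $p_0$, with $\sum_i\beta_n(Z_i)\to_dN(0,1)$. The family is thus locally asymptotically normal with unit information, and the normalized value of the density at $x_0$ converges to $\theta$. The H\'ajek--Le Cam minimax theorem \citep[Theorem 3.11.5]{vdVW} bounds the limiting maximal risk from below by $\E\mathcal L(N(0,1))$.
\end{proof}

\section{The distance between the knots}\label{s:knots}

We now assume (A1)--(A3). We bound the gaps from above, and then bound their number from above.

\subsection{No gap is too long}\label{s:gap}

Fix $t_0>\pi$. Choose a real even $\vartheta$ such that $\ft\vartheta\in C_c^\infty(-\frac12,\frac12)$ is close to $\cos\pi x$ in $H^1(-\frac12,\frac12)$. Then $\int t^2\vartheta^2/\int\vartheta^2$ is close to $\pi^2$. So $\phi_0(t)=(t_0^2-t^2)\vartheta(t)^2$ is a Schwartz function with spectrum in $[-1,1]$, with $\int\phi_0>0$, and with $\phi_0\le0$ outside $[-t_0,t_0]$.

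Define $T\sim T_*$ by $Q(T)=Q(T_*)/\kappa$, and let $\phi(z)=T\phi_0(Tz)e^{-z^2/(2\ell_0^2)}$. Lemma~\ref{l:kernel}(a) applies to $\phi$ with the pair $(T,\ell_0)$. By Proposition~\ref{p:energy} and the bound on $\E N_0^2$, we have $\int\omega|u|=O_p(\sqrt{T_*/n})$. Thus, uniformly in $|y|\le B\ell_0$,
\[
\phi*(\hat\nu-\nu_0)(y)=a_\phi*u(y)=O_p(f(0)\kappa^{-1/2}).
\]
By (A3), $\phi*\nu_0(y)=f(y)\{\int\phi_0+o(1)\}$ on the same range. So with probability tending to one $\phi*\hat\nu>0$ there, and every $y\in[-B\ell_0,B\ell_0]$ is within $t_0/T$ of an atom of $\hat\nu$. Since $B$ and $t_0>\pi$ are arbitrary,
\begin{equation}\label{gapup}
\max_{|i|\le B\kappa}T_*(y_{i+1}-y_i)\le2\pi+o_p(1)\qquad\text{for every }B .
\end{equation}

\subsection{There are not too many knots}

By \eqref{fenchel}, each atom of $\hat\nu$ is a double zero of $D$, by which we mean a common zero of $D$ and $D'$. The following lemma counts such zeros without assuming analyticity.

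\begin{lemma}\label{l:zeros}
Fix $\theta>0$. Let $L=L_n\to\infty$, $N=\lfloor100\theta L\rfloor$ and $j_0=\lfloor\theta L\rfloor$. Let $e_n\in C^N(\R)$ be real functions such that
\begin{enumerate}
\item[(i)] $\max_{j\le N}L^{-j}|e_n^{(j)}|\le e^{o(L)}$ uniformly on each bounded interval;
\item[(ii)] $L^{-j_0}|e_n^{(j_0)}(x_n)|\ge e^{-o(L)}$ for a bounded sequence $x_n$.
\end{enumerate}
Then $e_n$ has at most $(|I|+o(1))L/(2\pi)$ double zeros in each fixed bounded interval $I$.
\end{lemma}

\begin{proof}
We may assume that $x_n\to x_\infty$. Put $\bar e_n(x+iy)=\sum_{j<N}e_n^{(j)}(x)(iy)^j/j!$. By (i), $|\bar e_n|\le e^{L|y|+o(L)}$ for bounded $x$.

Let $I'$ be an open interval of length $10\theta$, and let $\Sigma=I'+i(-5\theta,5\theta)$. Let $q_n$ be the polynomial of degree less than $N$ that interpolates $e_n$ at any $N$ nodes in $I'$, repetitions being allowed. By Rolle's theorem, $|q_n^{(j)}-e_n^{(j)}|\le\sup_{I'}|e_n^{(N)}|\,(10\theta)^{N-j}/(N-j)!$ on $I'$. Hence
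\[
|q_n-\bar e_n|\le e^{o(L)}(15\theta L)^N/N!\le1\qquad\text{on }\Sigma .
\]
The subharmonic functions $U_n=L^{-1}\log|q_n|$ therefore satisfy $U_n\le|y|+o(1)$ on $\Sigma$.

Call a point $\alpha$ with $0<\Im\alpha<5\theta$ \emph{good} if $L^{-1}\log|\bar e_n(\alpha_n)|\to\Im\alpha$ for some $\alpha_n\to\alpha$. Suppose that $\Sigma$ contains a good point $\alpha$. Then $U_n(\alpha_n)\to\Im\alpha$. We use the following facts \citep[Theorem 4.1.9]{Hor}. A sequence of subharmonic functions that is bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $U$. Along it, $\limsup U_n(\alpha_n)\le U(\alpha)$.

Any such limit has $U\le|y|$ and $U(\alpha)=\Im\alpha$. By the maximum principle and symmetry, $U=|y|$. Thus $U_n\to|y|$ in $L^1_{\rm loc}(\Sigma)$ for every choice of nodes, and every point in the upper half of $\Sigma$ is good. Passing through overlapping squares, we see that one good point makes this conclusion valid for every $I'$.

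To find one, put all nodes at $x_n$. By Cauchy's inequality and (ii), the maximum of $|q_n|$ on the circle of radius $\theta$ about $x_n$ is at least $e^{-o(L)}(\theta L)^{j_0}/j_0!=e^{\theta L-o(L)}$. In view of $U_n\le|y|+o(1)$, the point $x_\infty+i\theta$ is good.

It suffices to treat a compact interval $I\subset I'$. Include among the nodes, twice each, the double zeros of $e_n$ in $I$, or $\lfloor N/2\rfloor$ of them if there are more. They are double zeros of $q_n$. The zero-counting measure of $q_n$, divided by $L$, is $\nabla^2U_n/(2\pi)$. It converges to $\nabla^2|y|/(2\pi)$, which is $dx/\pi$ on the real axis. So at most $(|I|+o(1))L/(2\pi)$ double zeros were included. This is less than $\lfloor N/2\rfloor$, so all were included.
\end{proof}

We apply the lemma with
\[
e_n(x)=f(0)D(\ell_0x)/\lambda_0,\qquad L=\ell_0T_0\sim\kappa,\qquad\theta=c_0/200 .
\]
Fix $\epsilon>0$, and choose $M$ so that $P(\G^c)\le\epsilon$ for large $n$.

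\emph{Condition (i).} For a large constant $\sigma_1$, let $\Xi_j=\sup_xe^{-\sigma_1|x|}L^{-j}|e_n^{(j)}(x)|$. By \eqref{ident},
\[
D=\psi_0*F+\check b_0*s-N_2+\check b_0*r_1 .
\]
We differentiate $j\le N$ times. The first two terms are bounded by Lemma~\ref{l:kernel}(b) and Proposition~\ref{p:energy}. The third is bounded by \eqref{maximal}, summed over $m$ using \eqref{slow} and $e^{-\sigma_1|y-z_m|/\ell_m}\le e^{\sigma_1|y|/\ell_0-\sigma_1d(0,m)}$. The last is bounded by \eqref{rem} on $W/2$, and by $n^2T_0^j$ elsewhere, where the weight makes it negligible. We obtain
\[
\E[\Xi_j1_\G]\lesssim\kappa/(j+1),\qquad j\le N .
\]
So $\max_j\Xi_j1_\G\le\kappa^2$ with probability tending to one, which gives (i). Moreover $\Xi_{j_0}1_\G=O_p(1)$.

\emph{Condition (ii).} We show that $r$ retains some noise just above the frequency $T_0$. For a large fixed $B$ and $\beta\in[B,2B]$, put $t_\beta=T_0+\beta/\ell_0$ and define $\gamma_\beta$ by
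\[
\ft\gamma_\beta(t)=(t/t_\beta)^{j_0}e^{-\ell_0^2(t-t_\beta)^2/2}.
\]
Since $(1+\tau/(\ell_0t_\beta))^{j_0}\to e^{\theta\tau}$, dominated convergence on shifted lines gives
\begin{equation}\label{packet}
\ell_0\gamma_\beta(\ell_0x)=e^{-i(L+\beta)x}\{\varphi(x+i\theta)+o(1)e^{-\sigma|x|}\}
\end{equation}
for each $\sigma$, uniformly in $x$ and $\beta$. We integrate the formula for $r$ in \eqref{ident} against $\gamma_\beta$, term by term. The terms involving $r_1$ are $O(n^{-0.8})$ on $\G$.

By \eqref{packet}, Plancherel's theorem and Proposition~\ref{p:energy}, $\int_B^{2B}|\langle s,\gamma_\beta\rangle|^2d\beta\lesssim\lambda_0$ on $\G$. So there is a deterministic $\beta=\beta_n\in[B,2B]$ with
\[
n\ell_0\,\E\big[|\langle s,\gamma_\beta\rangle|^21_\G\big]\lesssim M/B .
\]

Next, $\E|\langle N_3,\gamma_\beta\rangle|^2\le n^{-1}\sum_m\int_{I_m}|\psi_m*\gamma_\beta|^2/p_0$. By \eqref{psi}, $\ell_0\|\psi_m*\gamma_\beta\|_{\sigma,\ell_m}$ is bounded uniformly in $m$ and $B$. For fixed $m$ it tends to zero as $n\to\infty$ and then $B\to\infty$, because $\ell_0(T_m-T_0)=O(1)$. By \eqref{norm}, \eqref{slow} and dominated convergence, $n\ell_0\,\E|\langle N_3,\gamma_\beta\rangle|^2$ tends to zero in the same sense.

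Finally, $\langle\zeta,\gamma_\beta\rangle$ is a sum of $n$ i.i.d.\ centered terms of size $O(1/(n\ell_0))$. Its variance is at least $c/(n\ell_0)$, by \eqref{packet} and $\int\gamma_\beta=0$. The Berry--Esseen theorem, applied to its real or imaginary part, gives $P(|\langle\zeta,\gamma_\beta\rangle|\le4\epsilon(n\ell_0)^{-1/2})\le C\epsilon+o(1)$, with $C$ independent of $B$ and $M$.

For $B$ large we conclude that $|\langle r,\gamma_\beta\rangle|\ge\epsilon(n\ell_0)^{-1/2}$ with probability at least $1-C\epsilon$. On the other hand, apply Lemma~\ref{l:kernel}(a) to the function with Fourier transform $e^{-\ell_0^2(t-t_\beta)^2/2}$, and integrate by parts $j_0$ times. Since $D=\check K*r$, this gives
\[
|\langle r,\gamma_\beta\rangle|\le C_B\,\lambda_0^{1/2}\int e^{-(\sigma_1+1)|x|}L^{-j_0}|e_n^{(j_0)}(x)|\,dx .
\]
The part of the integral with $|x|>R$ is at most $2e^{-R}\Xi_{j_0}$. Hence there are constants $R$ and $c>0$, depending on $\epsilon$, such that $\sup_{|x|\le R}L^{-j_0}|e_n^{(j_0)}(x)|\ge c$ with probability at least $1-C\epsilon$. This gives (ii).

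\begin{proof}[Proof of Theorem~\ref{t:knots}]
Lemma~\ref{l:zeros} applies to any sequence of outcomes taken from the events just constructed, and $\epsilon$ is arbitrary. So for each fixed interval $I$, the measure $\hat\nu$ has at most $(|I|+o_p(1))\kappa/(2\pi)$ atoms in $\ell_0I$. Since $\ell_0T_*=\kappa$, the average of $T_*(y_{i+1}-y_i)$ over $|i|\le B\kappa$ is at least $2\pi-o_p(1)$. Together with \eqref{gapup}, this gives both assertions.
\end{proof}

\section{Verification for completely monotone densities}\label{s:cm}

\begin{proof}[Proof of Corollary~\ref{c:any}]
Here $\kappa=k$, and differentiating \eqref{mix} $k$ times gives $f(y)=\tau^{k+1}m_k(\tau)/k!$, where $\tau=x_0e^y$ and $m_j=|g_0^{(j)}|$. Since $g_0$ is a mixture of exponentials, $m_j(\tau)$ is log-convex in $j$, and $c^{j+1}\le m_j(\tau)\le C^{j+1}j!$ for $\tau\in[x_0/2,2x_0]$. Thus $|\log f(0)|\lesssim k\log k=o(\log n)$. Also $m_{k+1}/m_k\le(m_{2k}/m_k)^{1/k}\lesssim k^2$, so $|(\log f)'|\lesssim k^2$ near $0$. The condition on $k$ implies $k^2h_n\to0$, and (A1)--(A3) follow.

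By \eqref{Qfacts}, $T_*/k\to\infty$, so $Q(T_*)=T_*^{2k}k!^{-2}e^{o(k)}$. Inserting this in \eqref{Tstar} gives the formula for $\Omega_n$. The last claim follows from Theorem~\ref{t:knots}, as $\tau_i=x_0e^{y_i}$ and $k/T_*\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:all}]
A standard exponential variable is the product of a Beta$(1,k)$ variable and an independent Gamma$(k+1)$ variable $\Gamma_{k+1}$. So $\nu_0$ is the law of
\[
\log\kappa-\log(wx_0)+\log(\Gamma_{k+1}/k),\qquad w\sim\Pi,
\]
where the last term is tight, and is absent for $k=\infty$. Convolution with a probability measure preserves the Lipschitz constant of the logarithm of a density. Hence $\log f$ and $\log p_0$ are Lipschitz on $\R$ uniformly in $k$, and $|\log f(0)|\lesssim\log\kappa$. With the moment assumption this gives (A1)--(A3).

By \eqref{Qfacts}, $T_*$ is asymptotic to the solution of $TQ(T)=n$. If $k=o(\log n)$, then $Q(T)=T^{2k}k!^{-2}e^{o(k)}$, which gives the first case. For the other two, comparison of a sum with an integral gives $\log Q(T)=kG(T/k)+O(\log T)$, the first term being $\pi T$ if $k=\infty$. It remains to note that $G(\theta)\sim\pi\theta$ as $\theta\to0$.

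Since $G(\theta)<\pi\theta$ for $\theta>0$, the frequencies $T$ and $T'$ of the MLEs over $\mathcal D_k$ and $\mathcal D_\infty$ satisfy $T\sim T'$ exactly when $k/\log n\to\infty$. By Theorem~\ref{t:normal}, $T\sim T'$ is necessary for the stated equivalence. It is also sufficient, because by Plancherel's theorem the difference of the two statistics $S_n(0)$ has variance at most $|T-T'|/(\pi n)$.
\end{proof}

\section{Remaining questions}\label{s:open}

Our results concern the MLE as $k\to\infty$. They do not establish \eqref{BW} for a fixed $k$, and we have not treated least squares. Theorem~\ref{t:knots} determines the largest gap and all but a vanishing fraction of the others, but it gives no lower bound for the smallest one. Finally, for light-tailed densities such as $e^{-x}$ we have verified (A2) only when $k\log k=o(\log n)$. For much larger $k$ their mixing density is too small near $y=0$, and a different description of the limit may be needed.

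\end{document}
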